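# Matching Bounds for Preconditioner Selection by Condition Number in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a positive definite matrix $A\in\mathbb R^{d\times d}$ and $n\ge2$ positive definite preconditioners, we ask how many products with $A$ are needed to name a candidate whose preconditioned condition number is nearly the smallest. The candidates are known, the best has condition number at most a given $\kappa$, and only products with $A$ are counted. Suppose that $d$ exceeds a fixed power of $n\kappa$. For every budget of $Q\ge C\sqrt\kappa\log^2d$ products, we show that the best approximation ratio of a randomized algorithm is, up to absolute constants,
$$
\min\Big\{\kappa,\,1+\sqrt{\tfrac{n\log d}{Q}}\Big\}\cdot\min\Big\{\kappa,\,1+\sqrt{\tfrac{n\sqrt\kappa\log d}{Q}}\Big\}.
$$
The lower bound holds for every budget and uses diagonal candidates. In particular, for large $\kappa$, selection within a constant factor takes $\Theta(n\sqrt\kappa\log d)$ products, the cost of testing every candidate separately. The same lower bound holds for constant-factor selection by the worst-case number of conjugate gradient iterations at a fixed tolerance.

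## 1. Introduction

Suppose that we want to solve systems $Ax=b$ by conjugate gradients and have candidate preconditioners $M_1,\dots,M_n$. DiPaolo and Gu [7] ask whether the best candidate can be recognized with much less work than trying them all. They name the condition number of $M_i^{-1}A$ as the relevant objective. Their algorithm minimizes a proxy, the stability $\|I-M_i^{-1}A\|_{\mathsf F}$, using $O(\log n)$ products with $A$ at fixed accuracy. This paper studies the condition number itself.

Let $A,M_1,\dots,M_n$ be real symmetric positive definite $d\times d$ matrices, and put
$$
\alpha_i=\lambda_{\max}(M_i^{-1}A),\qquad \beta_i=\lambda_{\max}(A^{-1}M_i),\qquad \kappa_i=\alpha_i\beta_i,\qquad \kappa_\star=\min_i\kappa_i .
$$
An algorithm receives the candidates and a number $\kappa\ge\kappa_\star$. It may be randomized and may compute $Q$ adaptively chosen products $Ax$. All other computation is exact and free. It has *ratio* $R$ if, on every such input, it returns an index $i$ with $\kappa_i\le R\kappa_\star$ with probability at least $2/3$. Let $\mathcal R(n,\kappa,d,Q)$ be the infimum of the achievable ratios.

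### 1.1. Contributions

Define
$$
\Phi(x)=\min\{\kappa,\,1+\sqrt x\}\cdot\min\{\kappa,\,1+\kappa^{1/4}\sqrt x\}.
$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, for $n\ge2$, $\kappa\ge2$, $d\ge(n\kappa)^C$ and $Q\ge C\sqrt\kappa\log^2d$,*
$$
\frac1C\,\Phi\Big(\frac{n\log d}{Q}\Big)\le\mathcal R(n,\kappa,d,Q)\le C\,\Phi\Big(\frac{n\log d}{Q}\Big).
$$
*The lower bound holds for all $Q\ge1$, even with diagonal candidates.*

Up to logarithms, the restriction on $Q$ asks for the budget of one solve at condition number $\kappa$. For $n\ge2$ and $d\ge(n\kappa)^C$ we obtain the following.

- **Separate testing is optimal at constant accuracy.** For fixed $R\ge2$ and $\kappa$ large in terms of $R$, ratio $R$ costs $\Theta_R(n\sqrt\kappa\log d)$ products. Running Lanczos on each candidate attains this. No cheaper forecast, stability included, can guarantee a constant ratio.
- **Products can be shared at lower accuracy.** A budget of $n\log d$ products, if it exceeds $C\sqrt\kappa\log^2d$, gives ratio $\Theta(\kappa^{1/4})$. The algorithm runs $k$ power methods on a single vector and loses only a factor $O(\sqrt k)$.
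- **There is a threshold at ratio $\kappa^2$.** Ratio $O(\kappa^2)$, and hence condition number $O(\kappa^3)$, costs $O(\sqrt\kappa\log^2d)$ products. A ratio below $\kappa^2/C$ costs more than $n\kappa^{-2}\log d$. For fixed large $\kappa$ and $d$ polynomial in $n$, the cost jumps from $O(\log^2n)$ to $\Omega(n\log n)$.
- **Iteration counts are also hard to compare.** At a fixed tolerance and for large $\kappa$, constant-factor selection by the conjugate gradient iteration count for the worst right-hand side needs $\Omega(n\sqrt\kappa\log d)$ products (Theorem 3.4).

Giving the candidates away for free strengthens the lower bounds, which therefore also hold in the access model of [7]. The upper bound is a count of products and not a running time.

### 1.2. Prior Art

Selection in the Frobenius norm is cheap. Beyond [7], Amsel et al. [1] find a near-best Frobenius approximation to $A$ among $n$ matrices with $\widetilde O(\sqrt{\log n})$ products. For the condition number, Jambulapati et al. [11] compute a near-optimal nonnegative *combination* of a dictionary of matrices, which does not identify a good member. For that task, the best general method we know is a separate Lanczos run [12] for each candidate. We know of no earlier lower bound on products with $A$ that is polynomial in $n$.

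A single system needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ products [6], but this does not prevent candidates from sharing them. The closest lower bound is that of Simchowitz, El Alaoui and Recht [15], who show that a leading $r$-dimensional eigenspace costs $\Omega(r\log d/\sqrt{\mathrm{gap}})$ products. We borrow their strategy of limiting the growth of overlaps with planted vectors. Our setting differs because the algorithm outputs only an index and holds a known matrix correlated with each planted vector. We also use the adaptive Wishart decomposition of Braverman et al. [4], and our planting is in the spirit of [2].

Our preliminary step combines Littlestone's halving argument [14] with the S-divergence mean of positive definite matrices [16]. Cutting away infeasible preconditioners also appears in [13]. The cube $\kappa^3$ parallels the factor $3$ in proper hypothesis selection [3], with $\log\kappa_i$ as the distance.

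### 1.3. Overview

Section 2 gives the algorithms. Section 3 proves the lower bounds, and Section 4 lists open problems.

#### 1.3.1. Notation

The Euclidean and spectral norms are $\|\cdot\|$, and $\|v\|_B^2=v^TBv$. The Loewner order is $\preceq$. The letters $c,C$ denote positive absolute constants that may change between uses. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## 2. Algorithms

We first change coordinates so that $A$ has condition number $O(\kappa)$. We then estimate all the $\alpha_i$ and $\beta_i$ in groups. Throughout this section $\kappa\ge2$, $0<\delta\le1/3$ and $\ell=\log(nd\kappa/\delta)$.

We use the following result of Kuczyński and Woźniakowski [12]. For a positive definite matrix, $t$ Lanczos steps from a random start give a unit vector with Rayleigh quotient at least $(1-\epsilon)\lambda_{\max}$, except with probability $1.648\sqrt d\,e^{-\sqrt\epsilon(2t-1)}$.

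### 2.1. Building a Reference Preconditioner

**Lemma 2.1.** *With $O(\sqrt\kappa\,\ell^2)$ products one can find $X$ such that $X/(12\kappa)\preceq A\preceq6X$, with probability at least $1-\delta$.*

*Proof.* One product gives all the numbers $s_i=A_{11}/(M_i)_{11}\in[1/\beta_i,\alpha_i]$. Form the list of matrices $2^js_iM_i$ with $0\le j\le\lceil\log_2\kappa\rceil$. Call a member $N$ *valid* if $A\preceq N\preceq2\kappa A$. Some multiple of the best candidate in this list is valid.

In each round, choose $X\succ0$ minimizing the average over the current list of
$$
\log\det(X+N)-\tfrac12\log\det X .
$$
Up to a constant, this expression is $\sum_j\log(\lambda_j^{1/2}+\lambda_j^{-1/2})$, where the $\lambda_j$ are the eigenvalues of $N^{-1}X$. So a minimizer exists. Apply a congruence to all matrices so that $X=I$.

Stationarity says that $(I+N)^{-1}$ has average $I/2$. The same then holds for $(I+N^{-1})^{-1}=I-(I+N)^{-1}$. For a unit vector $x$, the inequality $x^TNx\le1/3$ implies $x^T(I+N)^{-1}x\ge3/4$. Hence it holds for at most two thirds of the list. The same is true of $x^TN^{-1}x\le1/3$.

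Use Lanczos to find a unit $x$ with $x^TAx\ge\|A\|/2$. If $x^TAx\ge3$, put $y=Ax/\|Ax\|$. Every valid $N$ satisfies
$$
y^TN^{-1}y\le y^TA^{-1}y=x^TAx/\|Ax\|^2\le1/3 .
$$
Delete the members with $y^TN^{-1}y>1/3$ and begin a new round.

Otherwise $A\prec6I$. Lanczos on $6I-A$ finds a unit $x$ with $x^TAx\le\lambda_{\min}(A)+1/(12\kappa)$. If $x^TAx\le1/(6\kappa)$, every valid $N$ has $x^TNx\le1/3$. Delete the members that violate this inequality and begin a new round. In the remaining case, return $X$.

Each deletion removes at least a third of the list and keeps all valid members. So there are $O(\ell)$ rounds, and $O(\sqrt\kappa\,\ell)$ Lanczos steps per round suffice for a union bound. ∎

The matrix $X$ is in general not one of the candidates. Section 3 shows that naming a candidate of comparable quality can be far more expensive.

### 2.2. Sharing One Power Method Among Many Candidates

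Let $B,N_1,\dots,N_n$ be positive definite, with products with $B$ expensive. We want to estimate every $\lambda_i=\lambda_{\max}(N_iB)$. Assume that we can also multiply by a symmetric $S$ satisfying
$$
\tfrac15\|v\|_B\le\|Sv\|\le2\|v\|_B\quad\text{for all }v. \tag{2.1}
$$
Each candidate in a group proposes its own next iterate. The proposals are normalized using a common sketch and added with random coefficients.

> **Algorithm 1: Shared power method.**
>
> **Data:** $B$, $S$, $N_1,\dots,N_n$, a group size $k$ and a step count $T$.
>
> **Result:** Estimates $\hat\lambda_1,\dots,\hat\lambda_n$.
>
> 1. Split the indices into $\lceil n/k\rceil$ groups of size at most $k$. Give each group a vector $v\sim\mathcal N(0,I)$.
> 2. For $t=1,\dots,T$, draw a fresh $\Omega\in\mathbb R^{d\times T}$ with independent $\mathcal N(0,1/T)$ entries and compute $S\Omega$. Then, in each group:
>    - Compute $Bv$ and rescale so that $\|v\|_B=1$.
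>    - For each member $i$, set $y_i=N_iBv$ and $s_{ti}=\frac14\|(S\Omega)^Ty_i\|$.
>    - Replace $v$ by $\sum_i g_iy_i/s_{ti}$, with fresh standard normal $g_i$.
> 3. Return $\hat\lambda_i=\max_t s_{ti}$.

The algorithm uses $T\lceil n/k\rceil$ products with $B$ and $T^2$ products with $S$.

**Lemma 2.2.** *If $T\ge C\log(nd\operatorname{cond}(B)/\delta)$, then with probability at least $1-\delta$,*
$$
\frac{\lambda_i}{5120\sqrt k}\le\hat\lambda_i\le\lambda_i\quad\text{for all }i.
$$

*Proof.* Each $\Omega$ is independent of the vectors it measures. By (2.1) and the chi-squared tail bound, as in [7], all the inequalities
$$
\|y_i\|_B/40\le s_{ti}\le\|y_i\|_B \tag{2.2}
$$
hold except with probability $2nTe^{-cT}$. Since $N_iB$ is self-adjoint in the $B$ inner product, they imply $\hat\lambda_i\le\lambda_i$.

For the other direction we use a consequence of Cauchy–Schwarz. If $g$ is standard normal and $\zeta\ge0$ has $\mathbb E\zeta^2\le1$, then, whatever their dependence,
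$$
\mathbb E(\zeta/|g|)^{1/3}\le(\mathbb E|g|^{-2/3})^{1/2}\le2. \tag{2.3}
$$

Fix $i$ and a top eigenvector $u$ of $N_iB$ with $\|u\|_B=1$. Let $o_t=|u^TBv|\le1$, where $v$ is the normalized vector of its group at step $t$. Condition on everything before the coefficients of that step are drawn, and suppose that (2.2) holds at that step.

The updated vector $v'$ has $\mathbb E\|v'\|_B^2\le1600k$. The number $u^TBv'$ is a centered Gaussian with standard deviation at least $\lambda_io_t/s_{ti}$. Therefore
$$
o_{t+1}\ge\frac{\lambda_i}{40\sqrt k\,s_{ti}}\cdot\frac{o_t}{Y_t},
$$
where $Y_t$ conditionally has the form $\zeta/|g|$ in (2.3). Put $Y_t=1$ at steps where (2.2) fails. Then $\mathbb E\prod_tY_t^{1/3}\le2^T$, so $\prod_tY_t\le64^T$ except with probability $2^{-T}$.

Likewise $o_1\ge(d\operatorname{cond}(B))^{-1/2}/Y_0$ with $Y_0$ of the same form. So $o_1\ge2^{-T}$ except with probability $2(d\operatorname{cond}(B))^{1/6}2^{-T/3}$. Outside these events,
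$$
1\ge o_{T+1}\ge\Big(\frac{\lambda_i}{5120\sqrt k\,\hat\lambda_i}\Big)^T .
$$
A union bound over $i$ finishes the proof. ∎

### 2.3. Approximation Guarantees and Product Counts

The following theorem estimates every condition number and puts no restriction on the dimension.

**Theorem 2.3.** *If $\kappa_\star\le\kappa$ and $Q\ge C\sqrt\kappa\,\ell^2$, then $Q$ products suffice to compute numbers $\hat\kappa_i$ such that, with probability at least $1-\delta$,*
$$
\hat\kappa_i\le\kappa_i\le C\,\Phi(n\ell/Q)\,\hat\kappa_i\quad\text{for all }i.
$$

*Proof.* Congruences preserve $\alpha_i$ and $\beta_i$. By Lemma 2.1 we may therefore assume $I/(72\kappa)\preceq A\preceq I$.

We need a polynomial comparable to $x^{-1/2}$ on $[1/(72\kappa),1]$. Writing $x=\sin^2\theta$ with $0<\theta\le\pi/2$, put
$$
f(x)=\sum_{j=1}^{\lceil\sqrt{72\kappa}\rceil}\frac{\sin^2j\theta}{j^2\sin^2\theta}.
$$
The $j$th term is a polynomial in $x$ of degree $j-1$. It lies between $0$ and $\min\{1,1/(j^2x)\}$, and is at least $4/\pi^2$ when $j\le x^{-1/2}$. Summing gives $1/5\le\sqrt x\,f(x)\le2$ on the interval.

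Run Algorithm 1 twice, with $T=O(\ell)$ and group sizes $k_1,k_2$, on
$$
(B,S,N_i)=(A,\ Af(A),\ M_i^{-1})\qquad\text{and}\qquad(B,S,N_i)=(f(A)^2,\ f(A),\ M_i).
$$
Both choices satisfy (2.1) and $\operatorname{cond}(B)=O(\kappa)$. In the first, $\lambda_i=\alpha_i$. In the second, $\beta_i/25\le\lambda_i\le4\beta_i$. From the two outputs form
$$
\hat\alpha_i=\max\{\hat\lambda_i^{(1)},\ \|M_i^{-1}\|/(72\kappa)\},\qquad \hat\beta_i=\max\{\hat\lambda_i^{(2)}/4,\ \|M_i\|\}.
$$
These underestimate $\alpha_i$ and $\beta_i$ by factors $O(\min\{\kappa,\sqrt{k_1}\})$ and $O(\min\{\kappa,\sqrt{k_2}\})$. Set $\hat\kappa_i=\hat\alpha_i\hat\beta_i$.

Allow each of the three stages failure probability $\delta/3$. The total number of products is
$$
O\big(\sqrt\kappa\,\ell^2+n\ell/k_1+n\sqrt\kappa\,\ell/k_2\big).
$$
Take $k_1=\lceil Cn\ell/Q\rceil$ and $k_2=\lceil Cn\sqrt\kappa\,\ell/Q\rceil$. ∎

Returning an index that minimizes $\hat\kappa_i$ proves the upper bound in Theorem 1.1, since there $\ell=O(\log d)$.

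#### 2.3.1. A Guarantee at a Cost Independent of κ

For short lists one may wish to spend less than the cost of a solve. A variant of the minimum-distance rule from hypothesis selection (see [3]) still gives a guarantee.

**Proposition 2.4.** *With $O(n\log(nd/\delta))$ products and no bound on $\kappa_\star$, one can find $i$ with $\kappa_i\le4\kappa_\star^2$, with probability at least $1-\delta$.*

*Proof.* Use Lanczos to find $a_i\in[\alpha_i,2\alpha_i]$, and put $N_i=a_iM_i$. Then $A\preceq N_i\preceq2\kappa_iA$. Return an $i$ minimizing $\max_j\lambda_{\max}(N_j^{-1}N_i)$. For the best candidate this score is at most $2\kappa_\star$. Hence $A\preceq N_i\preceq2\kappa_\star N_\star\preceq4\kappa_\star^2A$. ∎

## 3. The Guarantee Is Tight in High Dimension

We hide in $A$ one vector for every candidate but one. Each hidden vector spoils its own candidate and is harmless to the rest. Selection then amounts to finding which vector is missing.

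### 3.1. A Limit on Shared Amplification

The overlaps between the queries and the $i$th hidden vector will obey a triangular recurrence. One part of it is common to all $i$ and may have norm one. The next lemma shows that the exponential growth rates nevertheless have a small sum.

**Lemma 3.1.** *Let $J_0,\dots,J_n$ be strictly lower triangular $q\times q$ matrices with $\sum_{l=0}^nJ_lJ_l^T\preceq I$, and let $\rho\ge0$. There are $\phi_1,\dots,\phi_n\ge0$ with $\sum_i\phi_i\le q$ and the following property. If $w\in\mathbb R^q$ satisfies*
$$
\big|w_k-((J_0+\sqrt\rho J_i)w)_k\big|\le\eta\quad\text{for }k\le k_0,
$$
*then $\sum_{k\le k_0}w_k^2\le2q^4\eta^2e^{2\rho\phi_i}$.*

*Proof.* The matrix $N=(I-J_0)^{-1}=\sum_{j<q}J_0^j$ is lower triangular with unit diagonal, and $\|N\|\le q$. Since $NJ_0=N-I$,
$$
\sum_{i=1}^nNJ_iJ_i^TN^T\preceq NN^T-(N-I)(N-I)^T=N+N^T-I .
$$
The right side has unit diagonal. So if $f_{ik}$ is the norm of row $k$ of $NJ_i$, then $\sum_if_{ik}^2\le1$. Put $\phi_i=\sum_kf_{ik}^2$.

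In the first $k_0$ coordinates we have $w=\sqrt\rho NJ_iw+Ne$ with $\|e\|\le\sqrt q\,\eta$. The matrix $NJ_i$ is strictly lower triangular. Thus $s_k=\sum_{j\le k}w_j^2$ satisfies
$$
s_k\le(1+2\rho f_{ik}^2)s_{k-1}+2q^3\eta^2 .
$$
Iterating proves the claim. ∎

### 3.2. Finding a Missing Sample Is Hard

From now on $m$ exceeds a large absolute constant and $L=m^{c_0}$, where $c_0>0$ is a small absolute constant. The notation $O^*(\cdot)$ hides factors $CL^C$. We choose $c_0$ so that the finitely many such factors below are at most $m^{1/100}$. Terms $o(1)$ tend to zero uniformly as $m\to\infty$.

**Theorem 3.2.** *Suppose that $2\le n\le L$, $q\le L$, $0<\rho\le L$, $m\le D\le Lm$ and*
$$
\rho q\le\tfrac1{320}\,n\log m .
$$
*Let $E_0,\dots,E_n$ be symmetric $D\times D$ matrices with*
$$
\|E_l\|\le L,\qquad\|E_l\|_{\mathsf F}^2\le m,\qquad\operatorname{tr}(E_lE_{l'})=0\quad(l\ne l'),
$$
*such that $\Sigma_i=I+E_0+\sqrt\rho E_i\succeq0$ for $1\le i\le n$. Draw independently a standard Gaussian $G\in\mathbb R^{D\times m}$ and vectors $h_i\sim\mathcal N(0,\Sigma_i)$. Put*
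$$
K=GG^T+\sum_{j=1}^nh_jh_j^T,\qquad K^{(i)}=K-h_ih_i^T .
$$
*If $i$ is uniformly random, an algorithm that knows the $\Sigma_j$ and makes $q$ products with $K^{(i)}$ returns $i$ with probability at most $3/5$.*

*Proof.* We may fix the algorithm's random seed and assume that its queries $x_1,\dots,x_q$ are orthonormal. Let $P_k$ project onto the orthogonal complement of $x_1,\dots,x_k$. We analyze the run on $K$, where no sample is missing.

**Step 1: elimination.** Starting from $W_0=GG^T$, define
$$
r_k=(x_k^TW_{k-1}x_k)^{1/2},\qquad g_k=W_{k-1}x_k/r_k,\qquad W_k=W_{k-1}-g_kg_k^T .
$$
Then $W_0x_k=\sum_{j\le k}g_jg_j^Tx_k$, so $x_{k+1}$ is determined by $g_1,\dots,g_k$ and the $h_i$. As in [4], we can write
$$
g_k=r_kx_k+P_k\xi_k,\qquad r_k^2\sim\chi^2_{m-k+1},\qquad\xi_k\sim\mathcal N(0,I_D), \tag{3.1}
$$
with all the $r_k$, $\xi_k$ and $h_i$ independent.

To verify this, suppose that, given the past and the $h_i$, the matrix $W_{k-1}$ is distributed as $P_{k-1}G'G'^TP_{k-1}$, where $G'$ is standard Gaussian with $m-k+1$ columns. With $y=G'^Tx_k/r_k$,
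$$
r_k=\|G'^Tx_k\|,\qquad P_kg_k=P_kG'y,\qquad W_k=P_kG'(I-yy^T)G'^TP_k .
$$
Since $P_kG'$ is independent of $G'^Tx_k$, these three objects are independent and have the required laws. The remaining $k$ components of $\xi_k$ are filled with independent noise.

For each $i$ define recursively
$$
w_{ik}=x_k^T\Big(h_i-\sum_{j<k}a_{ij}\xi_j\Big),\qquad a_{ik}=w_{ik}/r_k .
$$
Let $\tau_i$ be the first $k\le q$ with $|w_{ik}|>m^{1/8}$ or $r_k^2<m/2$, and let $\tau_i=\infty$ if there is none. For $k<\tau_i$ we have $|a_{ik}|\le2m^{-3/8}$.

**Step 2: the effect of one sample.** In Steps 2–4 we fix $i$ and drop it from the notation. Put
$$
z_k=\xi_k+a_kh,\qquad\sigma_k=1+\sum_{j\le k}a_j^2,\qquad u_k=h-\sum_{j\le k}a_j\xi_j=\sigma_kh-\sum_{j\le k}a_jz_j .
$$
Apply the elimination of Step 1, with the same queries, to $W_0'=W_0+hh^T$. We claim that
$$
W_k'=W_k+P_ku_ku_k^TP_k/\sigma_k .
$$
For the inductive step, rotate the pair $\big(g_k,\ P_{k-1}u_{k-1}/\sqrt{\sigma_{k-1}}\big)$ with cosine $\sqrt{\sigma_{k-1}/\sigma_k}$ and sine $a_k/\sqrt{\sigma_k}$. This preserves the sum of the two outer products. It turns the second vector into $P_ku_k/\sqrt{\sigma_k}$, which is orthogonal to $x_k$. The first vector therefore becomes $g_k'$, and the claim follows.

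Explicitly, $g_k'=r_k'x_k+P_k\xi_k'$, where
$$
r_k'^2=r_k^2+\frac{w_k^2}{\sigma_{k-1}},\qquad
\xi_k'=\sqrt{\frac{\sigma_{k-1}}{\sigma_k}}\Big(z_k-\frac{a_k}{\sigma_{k-1}}\sum_{j<k}a_jz_j\Big). \tag{3.2}
$$
The output on $K$ is a fixed function of the other samples and the sequence $(r_k',\xi_k')$. If the same function is given an independent sequence with the law (3.1), it produces the law of the output on $K^{(i)}$.

**Step 3: a Gaussian posterior.** Consider an observer who knows the other samples and, in round $k$, sees $x_k^Th$, then $r_k$, then $z_k$. By the second formula for $u_{k-1}$, the observer knows $w_k$ after the first observation and $a_k$ after the second. By (3.2), the observer can also compute the next query.

Apart from the independent $r_k$, every observation is linear in $h$, with known coefficients and with independent Gaussian noise or none. The posterior law of $h$ is therefore always Gaussian, say $\mathcal N(\mu,S)$ with $S\preceq\Sigma$.

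Observing $x_k^Th$ changes $S$ by a matrix of rank at most one and norm at most $\|\Sigma\|$. It changes $\mu$ by a vector whose mean squared norm is at most $\|\Sigma\|$. Observing $z_k$ gives the update
$$
S^+=S(I+a_k^2S)^{-1},\qquad\mu^+=\mu+a_kS^+(z_k-a_k\mu).
$$
For $k<\tau$ we have $\|S^+-S\|_{\mathsf F}\le a_k^2\|\Sigma\|^2\sqrt D=O^*(m^{-1/4})$. Hence $\|\Sigma-S\|_{\mathsf F}=O^*(1)$ in all rounds before $\tau$. Moreover,
$$
\mu^+-\mu-a_k\Sigma\xi_k=a_k(S^+-\Sigma)\xi_k+a_k^2S^+(h-\mu).
$$
The event $\{k<\tau\}$ is decided before $z_k$ is seen. On it, the right side has conditional $L^2$ norm at most
$$
|a_k|\,\|S^+-\Sigma\|_{\mathsf F}+a_k^2\|\Sigma\|^{3/2}\sqrt D=O^*(1).
$$
Let $\mu_k$ be the posterior mean after round $k$. Summing the increments gives
$$
\mathbb E\Big[\mathbf 1_{k<\tau}\Big\|\mu_k-\Sigma\sum_{j\le k}a_j\xi_j\Big\|^2\Big]=O^*(1). \tag{3.3}
$$
Also, $x_k^T(h-\mu_{k-1})$ is conditionally centered with variance at most $\|\Sigma\|$. Consequently
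$$
w_k=\sum_{j<k}\frac{x_k^T(\Sigma-I)\xi_j}{r_j}\,w_j+e_k,\qquad\mathbb E[\mathbf 1_{k\le\tau}e_k^2]=O^*(1), \tag{3.4}
$$
where $e_k=x_k^T(h-\Sigma\sum_{j<k}a_j\xi_j)$.

**Step 4: the sample is invisible before $\tau$.** We compare the conditional laws of the variables in (3.2), given the observer's knowledge, with the laws in (3.1).

Just before $r_k$ is seen, $r_k'^2$ is a $\chi^2_{m-k+1}$ variable plus a known shift. If $|w_k|\le m^{1/8}$, the shift is at most $m^{1/4}$. The density is unimodal with maximum $O(m^{-1/2})$, so the total variation distance is $O(m^{-1/4})$.

Just before $z_k$ is seen, $\xi_k'$ is Gaussian with mean and covariance
$$
\nu=\sqrt{\frac{\sigma_{k-1}}{\sigma_k}}\,a_k\Big(\mu-\frac1{\sigma_{k-1}}\sum_{j<k}a_jz_j\Big),\qquad
\Lambda=\frac{\sigma_{k-1}}{\sigma_k}(I+a_k^2S).
$$
On $\{k<\tau\}$, both terms in the large parentheses have $L^2$ norm $O^*(1+m^{-3/8}\sqrt D)=O^*(m^{1/8})$; for $\mu$ this uses (3.3) and the bound on the scalar update. So on this event $\nu$ has $L^2$ norm $O^*(m^{-1/4})$, and $\|\Lambda-I\|_{\mathsf F}=O^*(m^{-1/4})$. By Pinsker's inequality, the total variation distance from $\mathcal N(0,I)$ is $O(\|\nu\|+\|\Lambda-I\|_{\mathsf F})$.

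Couple each of the $2q$ variables in turn, maximally, to one whose conditional law given the whole past is as in (3.1). The new sequence has the law (3.1) and is independent of the other samples. The two sequences differ with probability at most $\mathbb P(\tau\le q)+O^*(m^{-1/4})$. By Step 2,
$$
\mathbb P(\text{output on }K^{(i)}\text{ is }i)\le\mathbb P(\text{output on }K\text{ is }i)+\mathbb P(\tau_i\le q)+o(1). \tag{3.5}
$$

**Step 5: few stopping times are reached.** Define $(J_l)_{kj}=x_k^TE_l\xi_j/r_j$ for $j<k$, and zero otherwise. The sum in (3.4) is then $((J_0+\sqrt\rho J_i)w_i)_k$.

Let $U$ have the columns $E_l\xi_j/\sqrt m$ for $0\le l\le n$ and $j\le q$. The assumptions on the $E_l$ give $\mathbb EU^TU\preceq I$, and each entry of $U^TU$ has variance at most $2L^2/m$.

The matrix $[J_0\ \cdots\ J_n]$ is obtained from $[x_1\ \cdots\ x_q]^TU$ by zeroing the entries with $j\ge k$ and multiplying the columns by $\sqrt m/r_j$. Each zeroed entry has second moment at most $L^2/m$, because $\xi_j$ is independent of $x_k$ for $j\ge k$. Also $r_j^2/m-1$ has $L^2$ norm $O^*(m^{-1/2})$.

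By these bounds, (3.4) and Markov's inequality, the following all hold with probability $1-o(1)$:

- $r_k^2\ge m/2$ for every $k$;
- $\|[J_0\ \cdots\ J_n]\|\le1+m^{-1/4}$;
- $|e_{ik}|\le m^{1/32}$ for every $i$ and every $k\le\min\{\tau_i,q\}$.

On this event divide the $J_l$ by $1+m^{-1/4}$. For $k\le\tau_i$ this changes the error in (3.4) by $O^*(m^{-1/8})$. So Lemma 3.1 applies with $\eta=2m^{1/32}$. If $\tau_i\le q$, it gives
$$
m^{1/4}\le8q^4m^{1/16}e^{2\rho\phi_i}\le m^{1/8}e^{2\rho\phi_i},
$$
that is, $\phi_i\ge\log m/(16\rho)$. At most $16\rho q/\log m\le n/20$ indices can satisfy this.

Averaging (3.5) over $i$ now bounds the success probability by $1/n+1/20+o(1)\le3/5$. ∎

### 3.3. Hard Instances with Diagonal Candidates

Assume $d\ge(n\kappa)^C$. Let $p$ be a power of four with $256\le p\le\kappa$, and let $R_1,R_2\in[0,p]$ be not both zero. Let $s$ be the least integer with $p^s\ge n$, and let $m$ be the largest multiple of $p^{s+1}$ not exceeding $d/(4p)$. Then $m\ge\sqrt d$. Split $\mathbb R^D$ into three blocks, of sizes
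$$
d_1=pm,\qquad d_2=\sqrt p\,m,\qquad d_3=m .
$$

Label the coordinates of each of the first two blocks evenly by the pairs $(y_0,y)\in\mathbb F_p\times\mathbb F_p^s$. Choose distinct $b_1,\dots,b_n\in\mathbb F_p^s$. In either block, let $\Pi_j$ project onto the coordinates with $y_0=b_j\cdot y$. Then, in block $a$,
$$
\operatorname{tr}\Pi_j=d_a/p,\qquad\operatorname{tr}(\Pi_j\Pi_l)=d_a/p^2\quad(j\ne l).
$$
Put $\rho=R_1^2+R_2^2/\sqrt p$ and
$$
E_0=0\oplus0\oplus(-I),\qquad\sqrt\rho\,E_j=R_1(\Pi_j-I/p)\oplus R_2(\Pi_j-I/p)\oplus0 .
$$
These matrices are orthogonal in the trace inner product. They satisfy $\|E_l\|_{\mathsf F}^2\le m$, $\|E_l\|\le p^{1/4}$ and $\Sigma_j\succeq0$. The size conditions involving $L$ in Theorem 3.2 hold for every $q\le3n\sqrt\kappa\log d$, once $C$ is large.

Write $K^{(i)}=HH^T$ with $H=[\,G\ \ (h_j)_{j\ne i}\,]$. Let $H_a=[\,G_a\ \ V_a\,]$ be the $a$th block of rows of $H$, divided by $\sqrt{d_a}$. Note that $V_3=0$. Define $A=A_1\oplus A_2\oplus A_3$ as follows.

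- $A_1=p^{-1}I+H_1H_1^T$.
- $A_2$ acts on $\mathbb R^{d_2}\oplus\mathbb R^{d_2}$ and has the quadratic form
$$
\|x-H_2H_2^Ty\|^2+\|H_3H_2^Ty\|^2+p^{-1}\|y\|^2 .
$$
- $A_3$ is diagonal on the remaining coordinates, of which there are at least $d/4$. Its entries are equally spaced from $1/p$ to $1$.

The candidates are the diagonal matrices
$$
M_j=(I+p\Pi_j)^{-1}\ \oplus\ \big((I+p\Pi_j)\oplus I\big)\ \oplus\ I ,
$$
which do not depend on $i$.

Each $H_aH_b^T$ is a scaled block of $K^{(i)}$. A product with $A$ therefore takes three products with $K^{(i)}$. One serves $A_1$, a second computes $H_2H_2^Ty$ and $H_3H_2^Ty$ together, and a third applies the transposed maps.

**Lemma 3.3.** *There are absolute constants $c,C_1>0$ such that, for each $i$, with probability at least $19/20$,*
$$
\kappa_i\le C_1p,\qquad\text{and}\qquad\alpha_j\ge c(1+R_1),\quad\beta_j\ge cp(1+R_2)\quad\text{for all }j\ne i.
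$$

*Proof.* We use three facts about a standard Gaussian $r\times t$ matrix $\Gamma$ [5, 10].

- If $r\ge t$, its singular values lie within $\sqrt t+u$ of $\sqrt r$, except with probability $2e^{-u^2/2}$.
- $\mathbb E\|X\Gamma Y\|\le\|X\|\|Y\|_{\mathsf F}+\|X\|_{\mathsf F}\|Y\|$ for fixed $X,Y$.
- $\mathbb E\operatorname{tr}(\Gamma^T\Gamma)^{-1}=t/(r-t-1)$ if $r\ge t+2$.

For $a\in\{1,2\}$ and $\Pi\in\{I,\Pi_1,\dots,\Pi_n\}$, the entries of $V_a^T\Pi V_a$ have variance $O^*(1/m)$. The off-diagonal entries have mean zero. The diagonal entry belonging to $h_j$ has mean $1$ for $\Pi=I$, mean $1/p$ for $\Pi=\Pi_l$ with $l\ne j$, and mean $(1+R_a(1-1/p))/p$ for $\Pi=\Pi_j$. So with probability $1-o(1)$,
$$
\|V_a^TV_a-I\|=o(1),\qquad p\|\Pi_iV_a\|^2\le2,\qquad p\|\Pi_jV_a\|^2\ge\tfrac12(1+R_a)\quad(j\ne i). \tag{3.6}
$$

By the first fact, with probability $1-o(1)$ the singular values of $G_2$ are within $1/4+o(1)$ of one. Conditioning on $V_2$ likewise gives $\|G_2^TV_2\|\le1/4+o(1)$. Applying the same fact to $G_1$, $G_3$ and $\Pi_iG_1$, we obtain
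$$
\tfrac14I\preceq H_2^TH_2\preceq4I,\qquad\|H_1\|,\|H_3\|\le3,\qquad p\|\Pi_iG_1\|^2\le5 . \tag{3.7}
$$

*The first block.* Here the eigenvalues of $M_j^{-1}A$ are those of $A_1+pA_1^{1/2}\Pi_jA_1^{1/2}$. All are at least $1/p$. The largest lies between $p\|\Pi_jH_1\|^2$ and $11+p\|\Pi_jH_1\|^2$. By (3.6) and (3.7), it is $O(1)$ for $j=i$ and at least $(1+R_1)/2$ otherwise.

*The second block.* By (3.7), $(c/p)I\preceq A_2\preceq CI$. Block inversion shows that the upper left block of $A_2^{-1}$ is
$$
Y=I+H_2\big(H_3^TH_3+p^{-1}(H_2^TH_2)^{-1}\big)^{-1}H_2^T .
$$
By (3.7) and $V_3=0$, this is within a factor $4$, in the Loewner order, of
$$
I+G_2FG_2^T+pV_2V_2^T,\qquad F=(G_3^TG_3+p^{-1}I)^{-1}.
$$
On this block all eigenvalues of $A^{-1}M_j$ are at least $c$. The largest lies between $p\|\Pi_jY\Pi_j\|$ and $p\|\Pi_jY\Pi_j\|+Cp$. So (3.6) gives the claimed bound on $\beta_j$ for $j\ne i$.

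For $j=i$ it remains to bound $\|\Pi_iG_2F^{1/2}\|$. Delete $t=m/\sqrt p$ columns of $G_3$. Eigenvalue interlacing and the third fact give
$$
\mathbb E\operatorname{tr}F\le tp+\frac{m(m-t)}{t-1}\le3d_2 .
$$
Now $F$ is independent of $G_2$, $\|F\|\le p$, and $\operatorname{tr}\Pi_i=d_2/p$. The second fact gives $\mathbb E\|\Pi_iG_2F^{1/2}\|\le\sqrt3+1$. This norm is thus at most $100$ with probability at least $0.97$.

On the intersection of these events, all three blocks of $M_i^{-1}A$ have their spectrum in $[c/p,C]$. ∎

*Proof of the lower bound in Theorem 1.1.* If $\kappa<256C_1$ or $Q>n\sqrt\kappa\log d$, then $\Phi(n\log d/Q)=O(1)$ and there is nothing to prove. Otherwise let $p$ be the largest power of four with $C_1p\le\kappa$. For a small constant $c_2$, choose
$$
R_1=\min\Big\{p,\ c_2\sqrt{\tfrac{n\log d}{Q}}\Big\},\qquad R_2=\min\Big\{p,\ c_2\sqrt{\tfrac{n\sqrt p\log d}{Q}}\Big\}.
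$$
With $q=3Q$ we have $\rho q\le6c_2^2n\log d\le n\log m/320$, so Theorem 3.2 applies.

On the event of Lemma 3.3 we have $\kappa_\star\le\kappa$, and every $j\ne i$ satisfies
$$
\kappa_j/\kappa_\star\ge c^2(1+R_1)(1+R_2)/C_1 .
$$
An algorithm with a smaller ratio, stopped after $Q$ products, would return $i$ with probability at least $\frac23\cdot\frac{19}{20}>\frac35$. This contradicts Theorem 3.2. Finally, $(1+R_1)(1+R_2)\ge c\,\Phi(n\log d/Q)$. ∎

### 3.4. Iteration Counts Are Also Hard to Compare

A larger condition number need not slow conjugate gradients, so iteration counts require a separate argument. Let $t_j$ be the least $t$ such that $t$ steps of conjugate gradients, preconditioned by $M_j$, reduce the $A$-norm of the error to at most $\epsilon$ times its initial value for every right-hand side. By Greenbaum [9], in exact arithmetic $t_j$ is the least degree of a polynomial $\psi$ with $\psi(0)=1$ and $|\psi|\le\epsilon$ on the spectrum of $M_j^{-1}A$.

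**Theorem 3.4.** *Fix $0<\epsilon\le1/2$ and $\theta\ge1$. Let $n\ge2$, let $\kappa$ be large in terms of $\epsilon$ and $\theta$, and let $d\ge(n\kappa)^C$. Suppose that an algorithm returns $j$ with $t_j\le\theta\min_lt_l$, with probability at least $2/3$, on every input with $\kappa_\star\le\kappa$. Then it needs $\Omega_{\epsilon,\theta}(n\sqrt\kappa\log d)$ products.*

*Proof.* Use the preceding instance with $R_1=0$ and a constant $R_2$ to be chosen. On the event of Lemma 3.3, the Chebyshev bound gives $t_i\le C\sqrt p\log(2/\epsilon)$.

Suppose that some $j\ne i$ has $t=t_j\le\theta t_i$, and let $\psi$ be its polynomial. For large $\kappa$, the spectrum of $A_3$ is an equally spaced grid in $[1/p,1]$ with more than $2t^2$ points. The Markov brothers' inequality then gives $|\psi|\le2\epsilon\le1$ on the whole interval.

The complex disc $|z|\le1/p$ lies in a Bernstein ellipse of this interval with parameter $1+C/\sqrt p$. By Bernstein's growth lemma, $|\psi|\le e^{Ct/\sqrt p}$ on the disc (see [8] for both inequalities). The Schwarz lemma gives
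$$
|\psi(z)-1|\le2e^{Ct/\sqrt p}\,p|z| .
$$
Take $z=1/\beta_j\le1/(cpR_2)$, which lies in the disc once $R_2\ge1/c$. This is an eigenvalue, so the left side is at least $1/2$. It follows that $R_2\le C(2/\epsilon)^{C\theta}$.

Choose $R_2$ larger than this bound. Then $i$ is the only acceptable answer, and the algorithm finds it with probability above $3/5$. Since $\rho=R_2^2/\sqrt p$, Theorem 3.2 forces $Q\ge c\,n\sqrt p\log m/R_2^2$. ∎

## 4. Conclusions

In high dimension and for large $\kappa$, the question raised in [7] has a negative answer in the worst case. A constant-factor choice, by condition number or by worst-case iteration count, costs as many products as a separate Lanczos run for each candidate. Coarser choices can be much cheaper, and Theorem 1.1 gives their price up to constants for every budget above $C\sqrt\kappa\log^2d$.

Three questions remain. Below that budget, our lower bound and Proposition 2.4 leave a gap. Lemma 2.1 uses dense computation on the candidates, and a matrix-free replacement would make Theorem 2.3 more useful in practice. Finally, Theorem 3.4 does not cover selection for one prescribed right-hand side.
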